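\documentclass{ifacconf}

\usepackage{natbib}
\usepackage{amsmath, amsfonts, amssymb}
\usepackage{enumitem}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\begin{frontmatter}

\title{On Escaping Trajectories and Linear Immersions of Discrete-time Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
\cite{RSO} proved that continuous linear immersions collapse the limit sets of a system with countably many of them, provided that no trajectory escapes in both time directions. For homeomorphisms of $\R^n$ with countably many limit sets, we find how far this proviso can be relaxed. The escaping states may form a set of $\sigma$-finite $(n-1)$-dimensional measure, a set of zero $(n-1+\beta)$-dimensional measure if the immersion is $\beta$-H\"older, and any set with empty interior if it is one-to-one. The first two bounds are optimal among Hausdorff measures, and the third cannot be traded for small volume. One-to-one polynomial immersions of polynomial systems need no proviso. Finally, for each $N\ge 6$ we construct an analytic planar system with two limit sets whose smallest continuous one-to-one linear immersion has dimension exactly $N$.
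\end{abstract}

\end{frontmatter}

\section{Introduction}

A linear immersion represents a nonlinear system by finitely many observables that evolve linearly. It is the finite-dimensional counterpart of the Koopman operator \citep{Koopman}, and when it is one-to-one, the linear model loses no information. It is therefore useful to know which systems have such an immersion, and in what dimension. Systems with several limit sets are the standard test case \citep{Brunton}.

\cite{LOS23,LOS25} in continuous time, and \cite{RSO} in discrete time, proved that a continuous immersion into a system with closed basins, such as a linear system, collapses the limit sets. They assume that there are countably many limit sets and that every trajectory is forward or backward precompact. Call a state \emph{escaping} if its trajectory is neither. Some restriction on escaping states is needed, since \cite{AK} built smooth flows with several isolated equilibria that embed in linear flows. In their examples almost every state escapes, whereas the theorems allow none to do so. The obstruction of \cite{KA} permits escaping states, but it concerns one-to-one immersions of flows with a compact asymptotically stable set. To our knowledge, it was not known how many states must escape before limit sets can be separated.

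We answer this question for homeomorphisms of $\R^n$ with countably many limit sets. The critical dimension of the escaping set is $n-1$ for continuous immersions and $n-1+\beta$ for $\beta$-H\"older linear immersions (Theorems~\ref{thm:collapse} and~\ref{thm:sharp}). If a system with several limit sets has a one-to-one linear immersion, then an open set of states escapes, and the system and the immersion are not both polynomial (Theorem~\ref{thm:injective}). We then show that escaping states cause an obstruction of their own. Already for analytic planar systems with two limit sets, they can force the least dimension of a continuous one-to-one linear immersion to be any prescribed $N\ge6$ (Theorem~\ref{thm:dimension}).

Several ingredients come from earlier work. The use of Sierpi\'nski's theorem is due to \cite{LOS23}. One step in Theorem~\ref{thm:injective} parallels the properness result of \cite{KA}, and another is the polynomial divergence argument of Margulis and Ratner \citep[see][]{Morris}. Our surfaces are glued from charts in the manner of \cite{HR}. Their fixed points are chained as in \cite{AK}, and the key gluing for Theorem~\ref{thm:dimension} is that of Danielewski surfaces \citep[see][]{Fieseler}.

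\emph{Notations:} $\mc H^d$ is $d$-dimensional Hausdorff measure. A gauge is a continuous increasing function $\psi$ on $[0,\infty)$ with $\psi(0)=0$, and $\mc H^\psi$ is its Hausdorff measure. Analytic means real analytic, and countable includes finite.

\section{Preliminaries}

\subsection{Discrete-time Dynamical Systems}

We consider
\begin{equation}\label{eq:system}
x_{k+1}=f(x_k),\qquad x_k\in\R^n,
\end{equation}
where $f$ is a homeomorphism of $\R^n$ and $n\ge2$. The sets of subsequential limits of $f^k(x)$ as $k\to+\infty$ and as $k\to-\infty$ are $\omega(x)$ and $\alpha(x)$. A \emph{limit set} is a nonempty set of either form. Limit sets are closed and invariant. A state $x$ is \emph{forward} (\emph{backward}) \emph{precompact} if $f^k(x)$ is bounded for $k\ge0$ (for $k\le0$).

Let $\mc S$ be the family of all limit sets. Let $\widehat{\mc S}\subseteq\mc S$ consist of the sets $\omega(x)$ with $x$ forward precompact and the sets $\alpha(x)$ with $x$ backward precompact. Its members are compact.

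\subsection{Definitions}

\begin{defn}[Escaping set]
The \emph{escaping set} $E$ consists of the states that are neither forward nor backward precompact.
\end{defn}

\begin{defn}[Immersion]
An \emph{immersion} of \eqref{eq:system} in a system $z_{k+1}=g(z_k)$ on a metric space $\mc Z$ is a continuous map $F:\R^n\to\mc Z$ with $F\circ f=g\circ F$. It is \emph{linear of dimension $N$} if $\mc Z=\R^N$ and $g$ is a matrix $A$. No condition is placed on the derivative of $F$.
\end{defn}

\begin{defn}[Closed basins]
For a homeomorphism $g$ and a nonempty set $O\subseteq\mc Z$, let $D^+(O)=\{z\mid\omega(z)=O\}$ and $D^-(O)=\{z\mid\alpha(z)=O\}$. We say that $g$ has \emph{closed basins in both directions} if all these sets are closed.
\end{defn}

\begin{defn}[Collapse]
An immersion $F$ \emph{collapses the limit sets} if $\widehat{\mc S}\neq\emptyset$, all members of $\widehat{\mc S}$ have the same image $O$, and $F(S)\subseteq O$ for all $S\in\mc S$.
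\end{defn}

The next lemma is from \cite{RSO}. We recall its short proof.

\begin{lem}\label{lem:basic}
Let $F$ be an immersion in a homeomorphism $g$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item $F(\omega(x))\subseteq\omega(F(x))$, with equality if $x$ is forward precompact. The same holds in reverse time.
\item If $g$ has closed basins in both directions and $\omega(z)$, $\alpha(z)$ are both nonempty, then $\omega(z)=\alpha(z)$.
\end{enumerate}
\end{lem}

\begin{pf}
In (i), the inclusion follows from continuity, and equality follows by passing to convergent subsequences. In (ii), the closed set $D^-(\alpha(z))$ contains the orbit of $z$, hence $\omega(z)$. Since $\omega(z)$ is closed and invariant, $\alpha(z)\subseteq\omega(z)$. The other inclusion is symmetric. \hfill\qed
\end{pf}

Let $F$ be a linear immersion. As $f$ is onto, $A$ maps the span of $F(\R^n)$ onto itself. Restricting to this span, we always take $A$ to be invertible. Write
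\[
\R^N=V_s\oplus V_c\oplus V_u
\]
for the spectral splitting with $|\lambda|<1$, $|\lambda|=1$ and $|\lambda|>1$, and let $\pi$ be the projection onto $V_c$. Let $V_0\subseteq V_c$ be the real part of the span of the ordinary eigenvectors with $|\lambda|=1$. Choose a Euclidean norm for which $A|_{V_0}$ is orthogonal, and let $G$ be the compact group obtained as the closure of its powers.

\begin{lem}\label{lem:linear}
If $v\notin V_s\oplus V_0$, then $\omega(v)=\emptyset$. If $v\in V_s\oplus V_0$, then $\omega(v)=G\pi v$, and for each $G$-orbit $O$ and $k\ge0$,
\begin{equation}\label{eq:decay}
\dist(A^kv,O)\le\dist(\pi v,O)+c\rho^k\|v-\pi v\|,
\end{equation}
where $c>0$ and $\rho\in(0,1)$ depend only on $A$ and the norm. The same holds in reverse time with $V_u$ in place of $V_s$.
\end{lem}

\begin{pf}
The component of $A^kv$ in the generalized eigenspace of $\lambda$ is $\lambda^kP(k)$ with $P$ a polynomial. If $v\notin V_s\oplus V_0$, some component has $|\lambda|>1$ and $P\ne0$, or $|\lambda|=1$ and $P$ nonconstant. Then $\|A^kv\|\to\infty$. Otherwise $A^k(v-\pi v)$ decays exponentially. The remaining claims hold because $G$ acts by isometries and each of its elements is a subsequential limit of $A^k|_{V_0}$ as $k\to\infty$. \hfill\qed
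\end{pf}

In particular, invertible linear systems have closed basins in both directions.

\section{Main theorems}

In our setting, the first main theorem of \cite{RSO} and its proof show that $F$ collapses the limit sets under three conditions:
\begin{enumerate}[label=(T\arabic*),leftmargin=*]
\item $F$ is an immersion in a homeomorphism with closed basins in both directions;
\item $E=\emptyset$;
\item $\mc S$ is countable.
\end{enumerate}
Our first two theorems weaken (T2).

\begin{thm}\label{thm:collapse}
Assume (T3). An immersion $F$ collapses the limit sets under either of the following conditions:
\begin{enumerate}[label=(E\arabic*),leftmargin=*]
\item $F$ satisfies (T1), and $E$ has $\sigma$-finite $\mc H^{n-1}$ measure;
\item $F$ is linear and locally $\beta$-H\"older for some $\beta\in(0,1]$, and $\mc H^{n-1+\beta}(E)=0$.
\end{enumerate}
\end{thm}

\begin{cor}
Assume (T3). If almost every state is forward or backward precompact, then every locally Lipschitz linear immersion collapses the limit sets.
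\end{cor}

The corollary covers the usual neural network parametrizations. For one-to-one immersions, even less is needed.

\begin{thm}\label{thm:injective}
Assume (T3), and let $F$ be a one-to-one linear immersion. Then there is at most one limit set under either of the following conditions:
\begin{enumerate}[label=(E\arabic*),leftmargin=*,start=3]
\item $E$ has empty interior;
\item $f$ and $F$ are polynomial maps.
\end{enumerate}
\end{thm}

Condition (E4) says nothing about $E$. The next theorem shows the limits of (E1)--(E3).

\begin{thm}\label{thm:sharp}
Let $n\ge2$ and $\varepsilon>0$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item Let $\psi$ be a gauge with $\psi(r)/r^{n-1}\to0$ as $r\to0$. There is an analytic diffeomorphism $f$ of $\R^n$ with $\mc H^\psi(E)=0$ whose limit sets are countably infinitely many hyperbolic sinks, and a continuous $F:\R^n\to\R$ with $F\circ f=F$ that takes different values at different sinks. This system also has a one-to-one immersion satisfying (T1).
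\item For each $\beta\in(0,1]$, the same holds with $F$ locally $\beta$-H\"older and with $\mc H^{n-1+\beta}(E)<\varepsilon$ in place of $\mc H^\psi(E)=0$.
\item For each $L\ge2$, there is an analytic diffeomorphism of $\R^n$ with exactly $L$ limit sets and $\mc H^n(E)<\varepsilon$ that has a $C^\infty$ one-to-one linear immersion.
\end{enumerate}
\end{thm}

\begin{rem}
In (a), $E$ can have Hausdorff dimension $n-1$. Hence Theorem~\ref{thm:injective} under (E3) fails if the linear system is replaced by a general system with closed basins.
\end{rem}

Once an open set of states escapes, one-to-one linear immersions may exist. One might then hope to bound their least dimension in terms of $n$ and the number of limit sets. No such bound exists.

\begin{thm}\label{thm:dimension}
For all $L\ge2$ and $N\ge6$, there is an analytic diffeomorphism of $\R^2$ such that:
\begin{enumerate}[label=(\alph*),leftmargin=*]
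\item it has exactly $L$ limit sets, all hyperbolic saddle points;
\item it has a $C^\infty$ one-to-one linear immersion of dimension $N$;
\item every continuous one-to-one linear immersion has dimension at least $N$, and its matrix has a Jordan block of size at least $N-3$ with eigenvalue on the unit circle.
\end{enumerate}
\end{thm}

\begin{rem}
These systems have exact linear models, yet no finite family of continuous Koopman eigenfunctions separates their states, because such a family gives a diagonalizable matrix.
\end{rem}

\subsection{Proof of Theorem \ref{thm:collapse}}

We use two classical results. First, a compact interval cannot be partitioned into countably many, and at least two, nonempty closed sets \citep{Sierpinski}. Second, fix a coordinate direction and index the lines $\Lambda_y$ in that direction by $y\in\R^{n-1}$. For $0\le\beta\le1$ and $X\subseteq\R^n$, Eilenberg's inequality \citep[Theorem~7.7]{Mattila} gives
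\begin{equation}\label{eq:slice}
\int^*\mc H^\beta(X\cap\Lambda_y)\,dy\le \mathrm{const}\cdot\mc H^{n-1+\beta}(X).
\end{equation}
For linear immersions, collapse is detected by one scalar function.

\begin{lem}\label{lem:h}
Assume (T3), let $F$ be a linear immersion, and let $E$ have empty interior. Fix $S\in\widehat{\mc S}$, and set $O=F(S)$ and $h(x)=\dist(\pi F(x),O)$. Then $O$ is a $G$-orbit,
\begin{equation}\label{eq:union}
F(\R^n)\subseteq(V_s\oplus V_0)\cup(V_u\oplus V_0),
\end{equation}
$h\circ f=h$, and $h(\R^n\setminus E)$ is countable. If $h\equiv0$, then $F$ collapses the limit sets.
\end{lem}

\begin{pf}
Let $x\notin E$. By Lemmas~\ref{lem:basic} and~\ref{lem:linear}, $F(x)$ lies in the right side of \eqref{eq:union}, and $G\pi F(x)$ is the image of the limit set of a precompact half of the trajectory of $x$. Such states are dense, so \eqref{eq:union} follows. The distance from $v\in V_0$ to $O$ depends only on the orbit $Gv$. This gives the invariance of $h$ and, with (T3), the countability. If $h\equiv0$, then by Lemma~\ref{lem:linear} every limit set of a point of $F(\R^n)$ equals $O$. Lemma~\ref{lem:basic}(i) now gives the collapse. \hfill\qed
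\end{pf}

\begin{pf*}{Proof of Theorem \ref{thm:collapse}.}
In both cases $E$ has Lebesgue measure zero, so $\widehat{\mc S}\ne\emptyset$.

Assume (E1). Let $O_1,O_2,\dots$ be the distinct images of members of $\widehat{\mc S}$, and put
\[
X_i=F^{-1}\big(D^+(O_i)\cup D^-(O_i)\big).
\]
These sets are closed. By Lemma~\ref{lem:basic} they are nonempty and pairwise disjoint, and they cover $\R^n\setminus E$. By \eqref{eq:slice} with $\beta=0$, almost every line in each coordinate direction meets $E$ in a countable set. Such a line is partitioned into countably many closed sets, namely its intersections with the $X_i$ and the remaining single points. By Sierpi\'nski's theorem, it lies in one $X_i$.

Thus the indicator function of each $X_i$ has zero distributional gradient, and so is constant almost everywhere. Some $X_i$ has positive measure, hence full measure. Being closed, it equals $\R^n$. There is therefore only one image $O_1$. By Lemma~\ref{lem:basic}(ii), every limit set of a point of $F(\R^n)$ equals $O_1$, and Lemma~\ref{lem:basic}(i) gives the collapse.

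Assume (E2). The function $h$ of Lemma~\ref{lem:h} is locally $\beta$-H\"older. By \eqref{eq:slice}, almost every line $\Lambda$ in each coordinate direction has $\mc H^\beta(E\cap\Lambda)=0$, so $h(E\cap\Lambda)$ has length zero. Since $h(\Lambda\setminus E)$ is countable, the interval $h(\Lambda)$ is a point. By continuity, $h$ is constant on all lines in the coordinate directions, and hence on $\R^n$. It vanishes on $S$, so $h\equiv0$. \hfill\qed
\end{pf*}

\subsection{Proof of Theorem \ref{thm:injective}}

\begin{pf*}{Proof under (E3).}
Take $S$, $O$ and $h$ as in Lemma~\ref{lem:h}. Since $F$ is one-to-one, $F^{-1}(O)=S$. Let $K$ be a compact neighborhood of $S$. The compact set $(f(K)\cup f^{-1}(K))\setminus\operatorname{int}K$ misses $S$, so there is $\delta>0$ such that $\dist(F(\cdot),O)\ge\delta$ on it. Induction in both time directions gives the following property.
\begin{enumerate}[leftmargin=*,label=($*$)]
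\item Suppose $\dist(A^kF(x),O)<\delta$ for all $k$ in an interval $I$ of integers. If $f^k(x)\in K$ for one $k\in I$, then this holds for all $k\in I$.
\end{enumerate}
Let $B^\pm=\{x\mid\dist(f^k(x),S)\to0\text{ as }k\to\pm\infty\}$ and $B=B^+\cup B^-$. We show that $B$ is open and closed.

Both $h$ and $\|F-\pi F\|$ vanish on $S$. Let $U\subseteq K$ be a union of small open balls centered at the points of $S$. By \eqref{eq:union}, \eqref{eq:decay} and ($*$), each $x\in U$ remains in $K$ for all $k\ge0$ if $F(x)\in V_s\oplus V_0$, and for all $k\le0$ otherwise. So $U\cap E=\emptyset$, and $h$ takes countably many values on each ball. Hence $h=0$ on $U$. By \eqref{eq:decay}, the image of the half trajectory that remains in $K$ tends to $O$, so that half trajectory tends to $S$. Thus $U\subseteq B$, and $B=\bigcup_{k\in\mathbb Z}f^k(U)$ is open.

Next, let $x_j\in B^+$ converge to $x$. The vectors $F(x_j)$ are bounded, lie in $V_s\oplus V_0$, and satisfy $\pi F(x_j)\in O$. By \eqref{eq:decay}, $\dist(A^kF(x_j),O)\le c'\rho^k$ with $c'$ independent of $j$. Choose $k_0\ge0$ with $c'\rho^{k_0}<\delta$. Each $x_j$ eventually stays in $K$, so ($*$) gives $f^k(x_j)\in K$ for all $k\ge k_0$. Both the estimate and this inclusion pass to the limit $x$, so $x\in B^+$. Thus $B^+$ is closed, and likewise $B^-$.

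It follows that $B=\R^n$. By invariance $h\equiv0$, so every limit set lies in $F^{-1}(O)=S$. Every trajectory in $O$ is dense in $O$, and $F|_S$ is a conjugacy. Hence the only nonempty closed invariant subset of $S$ is $S$. \hfill\qed
\end{pf*}

The polynomial case needs two lemmas.

\begin{lem}\label{lem:graph}
If $f$ is polynomial and has a polynomial one-to-one linear immersion $F$, then it has one whose first $n$ components are the coordinates of $x$ and whose matrix is invertible.
\end{lem}

\begin{pf}
As $F$ is one-to-one, its derivative has rank $n$ somewhere, so $n$ of its components are algebraically independent. Each coordinate function $\xi$ therefore satisfies an identity $\sum_{j=0}^d(a_j\circ F)\,\xi^j=0$, with polynomials $a_j$, $d\ge1$ and $a_d\circ F\ne0$. Composing with $f^k$, $k\ge0$, gives
\[
\sum_{j=0}^d a_j(A^kF)\,(\xi\circ f^k)^j=0.
\]
The coefficients have degree at most some $D$ independent of $k$. The leading one is nonzero because $f^k$ is onto. Comparing degrees gives $\deg(\xi\circ f^k)\le D$. So the components of all $f^k$ span a finite-dimensional space. Composition with $f$ is one-to-one on this space, hence invertible. Take a basis that begins with the coordinate functions. \hfill\qed
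\end{pf}

\begin{lem}\label{lem:connected}
Let $F$ be the immersion given by Lemma~\ref{lem:graph}. Write its matrix as $A=A_{\rm ss}e^{\Delta}$, with commuting real matrices $A_{\rm ss}$ semisimple and $\Delta$ nilpotent. Then $Y=F(\R^n)\cap V_c$ is connected and invariant under $e^{t\Delta}$ for all $t\in\R$.
\end{lem}

\begin{pf}
The graph $X=F(\C^n)$ is an irreducible algebraic subset of $\C^N$ whose real points are $F(\R^n)$. Since $AX\subseteq X$ and the dimensions agree, $AX=X$. So the stabilizer of $X$ in $GL_N(\C)$ is an algebraic group containing $A$. Any such group contains the matrices $e^{t\Delta}$. It also contains every matrix acting on the eigenspaces of $A_{\rm ss}$ by nonzero scalars that satisfy all multiplicative relations among the eigenvalues \citep[Sections 4, 7 and 8]{Borel}. The first fact gives the invariance of $Y$.

By the second fact, $X$ is preserved by the matrices $R_t$, $t\in\R$, that act on the eigenspace of $\lambda$ by $|\lambda|^{it}$. Their closure is a compact torus whose fixed space is the complexification of $V_c$. Elements of $2$-power order are dense in a torus, so some finite $2$-subgroup has the same fixed space. Complex conjugation preserves $X$ and conjugates $R_t$ to $R_t^{-1}$. Together with this subgroup, it generates a finite $2$-group that acts smoothly on $X\cong\R^{2n}$ with fixed set $Y$. By Smith's theorem \citep[Chapter~III]{Bredon}, the fixed set of a finite $2$-group on Euclidean space has the mod $2$ cohomology of a point. In particular, it is connected. \hfill\qed
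\end{pf}

\begin{pf*}{Proof under (E4).}
Use the notation of Lemma~\ref{lem:connected}, and let $Y_0=Y\cap V_0=Y\cap\ker\Delta$. Since $F$ is a homeomorphism onto a closed set, Lemma~\ref{lem:linear} identifies the limit sets of $f$ with the $G$-orbits in $Y_0$. We may assume $Y_0\ne\emptyset$. By (T3), the distance to a given orbit takes countably many values on $Y_0$, so each connected component of $Y_0$ lies in one orbit. The real algebraic set $Y_0$ has finitely many components and is therefore compact. Since $Y$ is connected, it suffices to prove $Y_0=Y$.

Otherwise, connectedness gives points $y_j\in Y\setminus Y_0$ converging to some $y\in Y_0$. Fix $R>\operatorname{diam}Y_0$. The curve $t\mapsto e^{t\Delta}y_j$ is a nonconstant polynomial. For large $j$, let $t_j>0$ be the first time at which it is at distance $R$ from $y$. Since $\Delta y=0$, we have $t_j\to\infty$. The polynomials $\gamma_j(s)=e^{st_j\Delta}y_j$ have degree less than $N$ and are uniformly bounded on $[0,1]$. Hence
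\[
\gamma_j'(1)=t_j\,\Delta\gamma_j(1)
\]
is bounded, and $\Delta\gamma_j(1)\to0$. A subsequential limit of $\gamma_j(1)$ is then a point of $Y_0$ at distance $R$ from $y$, which is impossible. \hfill\qed
\end{pf*}

\subsection{Proof of Theorem \ref{thm:sharp}}

We build planes from pieces on which the dynamics are explicit.

\begin{lem}\label{lem:plane}
Let a noncompact space $M$ be glued from a finite or infinite sequence of simply connected open subsets of $\R^2$, called charts, with analytic transition maps. Suppose that each transition map has closed graph in the product of its two charts, and that each chart after the first meets the union of the earlier ones in a nonempty connected set. Then there is an analytic diffeomorphism $M\to\R^2$. If a closed half-plane contained in one chart is closed in $M$, the diffeomorphism can be chosen to map its complement into $\{x_1\ge0\}$.
\end{lem}

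\begin{pf}
The closed graphs make $M$ Hausdorff, and van Kampen's theorem makes it simply connected. So $M$ is diffeomorphic to $\R^2$. By the Schoenflies theorem for properly embedded smooth lines, we may send the given half-plane onto $\{x_1\le1\}$. Analytic maps are dense, and diffeomorphisms are open, in the strong $C^1$ topology \citep[Chapter~2]{Hirsch}. Take an analytic diffeomorphism within distance $1$ of the smooth one. \hfill\qed
\end{pf}

In each use of this lemma, every chart carries a diffeomorphism, and these agree on overlaps. They define $f$ on $M$. The charts are open and invariant, so \emph{a trajectory with a limit point in a chart lies in that chart}. This lets us find the limit sets chart by chart. For $n>2$, we take the product with the map $y\mapsto y/2$ on $\R^{n-2}$.

\begin{lem}\label{lem:squeeze}
Let $d>1$, and let $X\subseteq\{x_1\ge0\}\subseteq\R^n$ have finite $\mc H^d$ measure in every bounded set. For each $\varepsilon>0$, some analytic diffeomorphism $\Psi$ of $\R^n$ satisfies $\mc H^d(\Psi(X))<\varepsilon$.
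\end{lem}

\begin{pf}
Write $x=(x_1,x')$. After applying $x\mapsto(x_1+\|x'\|^2,x')$, we may assume that $X$ is covered by the cylinders $Z_i=[i,i+1]\times\{\|x'\|\le i+1\}$, $i\ge0$. Given numbers $\eta_i\in(0,1)$, analytic approximation provides a positive analytic function $\phi$ such that $\phi(x_1)x'$ is $\eta_i$-Lipschitz on each $Z_i$. Let $\Psi(x)=(x_1,\phi(x_1)x')$. The image of a subset of $Z_i$ of diameter $r$ splits into at most $2/\eta_i$ sets of diameter at most $2\eta_ir$. Therefore
\[
\mc H^d(\Psi(X))\le\sum_i2^{d+1}\eta_i^{d-1}\mc H^d(X\cap Z_i),
\]
which is less than $\varepsilon$ for small enough $\eta_i$. \hfill\qed
\end{pf}

\begin{pf*}{Proof of Theorem \ref{thm:sharp}(a) and (b).}
Let $\delta_0,\delta_1,\dots$ be positive numbers with $\delta_{i+1}<\delta_i/2$. Start from an interval of length $\delta_0$, and repeatedly replace each interval of length $\delta_i$ by its two end intervals of length $\delta_{i+1}$. Let $C$ be the resulting Cantor set. Let $\mu$ be the measure on $C$ giving mass $2^{-i}$ to each interval of stage $i$. Let $I_1,I_2,\dots$ be the components of $\R\setminus C$, and choose analytic diffeomorphisms $\sigma_j:I_j\to\R$.

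The first chart is $H=\R^2$, with the map $(s,t)\mapsto(s,t+1)$. For each $j$, add a chart $P_j=\R^2$, with the map $(u,v)\mapsto(u/2,v/2)$. Glue $I_j\times\R\subseteq H$ to $\{u>0\}\subseteq P_j$ by
\[
(u,v)=2^{-t}\,(1,\sigma_j(s)).
\]
This respects the dynamics. Its graph is closed, since $|\sigma_j|\to\infty$ at the ends of $I_j$. The $P_j$ are pairwise disjoint, and the cover by charts has no finite subcover. So Lemma~\ref{lem:plane} applies.

The limit sets are the origins of the $P_j$, which are hyperbolic sinks. States over $P_j$ converge to its origin. All other states have no limit point in either time direction. Hence $E=C\times\R^{n-1}$ in the chart $H\times\R^{n-2}$.

Define $F=\mu((-\infty,s])$ on $H$, extend it to $P_j$ by its constant value on $I_j$, and let it be independent of $y$. Then $F$ is continuous and $F\circ f=F$. Any two of the $I_j$ are separated by a set of positive $\mu$-measure, so $F$ separates the sinks.

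In any smooth coordinates, a compact subset of the closed set $E$ is covered by $O(2^i\delta_i^{1-n})$ sets of diameter at most $\delta_i$. For (a), choose the $\delta_i$ so that $2^i\delta_i^{1-n}\psi(\delta_i)\to0$. Then $\mc H^\psi(E)=0$.

For (b), take $\delta_i=(2^{-i}+4^{-i})^{1/\beta}$. An interval with length in $[\delta_{i+1},\delta_i)$ meets at most two intervals of stage $i$, so its mass is at most $2^{1-i}\le4\delta_{i+1}^\beta$. Thus $F$ is locally $\beta$-H\"older. Since $2^i\delta_i^\beta\le2$, the $\mc H^{n-1+\beta}$ measure of $E$ is locally finite. The half-plane $\{u\le0\}\subseteq P_1$ is closed in $M$, because its complement is the union of the other charts, and no state over it escapes. By Lemmas~\ref{lem:plane} and~\ref{lem:squeeze}, an analytic change of coordinates gives $\mc H^{n-1+\beta}(E)<\varepsilon$.

It remains to give a one-to-one immersion satisfying (T1). In $\R^n\cup\{\infty\}$, identify the closed set formed by the sinks and $\infty$ to one point $*$. The quotient $\mc Y$ is compact and metrizable. The map $f$ induces a homeomorphism $\bar f$ of $\mc Y$, all of whose trajectories converge to $*$ in both time directions. The basins of $\mathrm{id}\times\bar f$ on $\R\times\mc Y$ are the closed sets $\{a\}\times\mc Y$. The map $x\mapsto(F(x),[x])$ is an immersion in this system. It is one-to-one because $F$ separates the sinks. \hfill\qed
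\end{pf*}

\begin{pf*}{Proof of Theorem \ref{thm:sharp}(c).}
Let $\varphi$ be the time-one map of $\dot u=u^2/(1+u^2)$. The function $\theta(u)=u-1/u$ maps each open half-line diffeomorphically onto $\R$, and $\theta\circ\varphi=\theta+1$. Set $a(u)=2^{-\theta(u)}$ for $u<0$ and $b(u)=2^{\theta(u)}$ for $u>0$, and extend both by zero. These functions are $C^\infty$, the pair $(a,b)$ determines $u$, and $a\circ\varphi=a/2$, $b\circ\varphi=2b$.

The first chart is $H=\{(z,w)\mid\frac12<z<L+\frac12\}$, with $w\mapsto w+1$. For $i=1,\dots,L$, add a chart $\Sigma_i=\{(u,v)\mid|b(u)v|<1\}$, with $(u,v)\mapsto(\varphi(u),v/2)$. Glue $\{|z-i|<\frac12\}\subseteq H$ to $\{u>0\}\subseteq\Sigma_i$ by
\[
\theta(u)=w,\qquad b(u)v=\sin\pi z.
\]
The graph is closed, since $u\to0^+$ forces $w\to-\infty$, and $z\to i\pm\frac12$ forces $|b(u)v|\to1$. The second equation, with $|z-i|<\frac12$, extends $z$ smoothly to $\Sigma_i$. As $z$ has no maximum, $M$ is noncompact, and Lemma~\ref{lem:plane} applies.

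Both coordinates in $\Sigma_i$ are monotone along trajectories, so the limit sets are the $L$ origins. Define $F=(a(u),b(u),v,z)$ on $\Sigma_i$ and $F=(0,2^w,2^{-w}\sin\pi z,z)$ on $H$. This is a $C^\infty$ linear immersion with matrix $\diag(\frac12,2,\frac12,1)$. Each level set of $z$ lies in one chart, on which $F$ is one-to-one. So $F$ is one-to-one. For $n>2$, append the coordinate $y$.

All states over the half-plane $\{u\le0\}\subseteq\Sigma_1$ converge in forward time, and this half-plane is closed in $M$. Lemmas~\ref{lem:plane} and~\ref{lem:squeeze}, with $d=n$, complete the proof. \hfill\qed
\end{pf*}

\subsection{Proof of Theorem \ref{thm:dimension}}

An unbounded trajectory of a linear system tends to infinity, a fact used by \cite{RSO}. A \emph{sequence} of trajectories can still return to a bounded set after longer and longer excursions. The next lemma turns the number of such returns into a lower bound on the dimension.

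\begin{lem}\label{lem:returns}
Let $m\ge3$, and let $r_1<\dots<r_m$ be positive integers. Suppose that states $y_1,y_2,\dots$ satisfy
\[
\lim_{\ell\to\infty}f^{r_j\ell}(y_\ell)=q_j,\qquad j=1,\dots,m,
\]
and that $q_2$ is not periodic. Then every one-to-one linear immersion has $\dim V_c\ge m+1$, and its matrix has a Jordan block of size at least $m$ with eigenvalue on the unit circle.
\end{lem}

\begin{pf}
Let $F_\lambda$ be the component of $F$ in the complex generalized eigenspace of $\lambda$. Let $\nu(\lambda)$ be the size of the largest Jordan block for $\lambda$. If $|\lambda|<1$, then
\[
F_\lambda(q_2)=\lim_{\ell\to\infty}A^{(r_2-r_1)\ell}F_\lambda(f^{r_1\ell}(y_\ell))=0.
\]
If $|\lambda|>1$, the same holds with $r_3$ in place of $r_1$.

Let $|\lambda|=1$. For $k\ge0$ we have $F_\lambda(f^k(y_\ell))=\lambda^kP_\ell(k/\ell)$, where $P_\ell$ is a vector polynomial of degree less than $\nu(\lambda)$. By hypothesis,
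\begin{equation}\label{eq:nodes}
P_\ell(r_j)-\lambda^{-r_j\ell}F_\lambda(q_j)\to0,\qquad j=1,\dots,m.
\end{equation}
We draw two conclusions.

First, suppose $\nu(\lambda)\le m$. By \eqref{eq:nodes} and Lagrange interpolation, the coefficients of $P_\ell$ are bounded in $\ell$. So $P_\ell(r_2+1/\ell)-P_\ell(r_2)\to0$, which gives $AF_\lambda(q_2)=\lambda F_\lambda(q_2)$.

Second, suppose $\nu(\lambda)\le m-1$ and $\lambda$ is not a root of unity. Put $c_j=\prod_{i\ne j}(r_j-r_i)$. The divided difference $\sum_jP_\ell(r_j)/c_j$ is zero, because $\deg P_\ell\le m-2$. The sequence $\lambda^{-\ell}$ accumulates at every point of the unit circle. By \eqref{eq:nodes}, the polynomial $\zeta\mapsto\sum_j\zeta^{r_j}F_\lambda(q_j)/c_j$ vanishes on that circle. Hence $F_\lambda(q_2)=0$.

Suppose now that $\nu\le m$ at all roots of unity and $\nu\le m-1$ on the rest of the unit circle. Then $F(q_2)$ is a sum of eigenvectors whose eigenvalues are roots of unity, so it is periodic under $A$. As $F$ is one-to-one, $q_2$ is periodic, a contradiction. So either a root of unity has $\nu\ge m+1$, or a nonreal $\lambda$ on the unit circle has $\nu\ge m$. In the second case $\bar\lambda$ has a block of the same size, and $\dim V_c\ge2m$. \hfill\qed
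\end{pf}

\begin{pf*}{Proof of Theorem \ref{thm:dimension}.}
Let $m=N-3\ge3$, and put
\begin{equation}\label{eq:p}
r_j=2^j,\qquad p(\zeta)=\prod_{j=1}^m(\zeta-r_j),\qquad c_j=p'(r_j).
\end{equation}
The $c_j$ are distinct. Indeed, the exponent of $2$ in $c_j$ is $\sum_{i\ne j}\min(i,j)$, which increases by $m-j-1$ from $j$ to $j+1$. So only $c_{m-1}$ and $c_m$ have the same exponent, and their signs are opposite.

\emph{The system.} We use the following charts, for $1\le i\le L$ and $1\le j\le m$:
\begin{align*}
H&=\{(z,w)\mid0<z<L+\tfrac12\}, & w&\mapsto w+1,\\
\Sigma_i&=\{(u,v)\mid|uv|<1\}, & (u,v)&\mapsto(u/2,2v),\\
W_j&=\{(z,w_j)\mid z<\tfrac12\}, & w_j&\mapsto w_j+1.
\end{align*}
Glue $\{|z-i|<\frac12\}\subseteq H$ to $\{u>0\}\subseteq\Sigma_i$ by
\[
u=2^{-w},\qquad v=2^w\sin\pi z.
\]
Glue the strips $\{0<z<\frac12\}$ of $H$ and of all the $W_j$ by keeping $z$ and setting
\[
w_j=w-r_j/z.
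\]
The parts $\{z\le0\}$ of the $W_j$ remain disjoint.

The transition from $H$ to $\Sigma_i$ has closed graph, as in the previous proof. So does the transition from $H$ to $W_j$, since $z=0$ is excluded from $H$ and $z=\frac12$ from $W_j$. So does the transition from $W_i$ to $W_j$, since $|w_i-w_j|=|r_i-r_j|/z\to\infty$ as $z\to0^+$. The function $z$ extends to $\Sigma_i$ by $\sin\pi z=uv$, $|z-i|<\frac12$, and has no maximum. Lemma~\ref{lem:plane} therefore gives an analytic diffeomorphism $f$ of $\R^2$. Its limit sets are the origins of the $\Sigma_i$. This proves (a).

\emph{The lower bound.} Let $y_\ell=(1/\ell,0)\in H$. For $\ell\ge3$, the state $f^{r_j\ell}(y_\ell)$ has coordinates $(1/\ell,0)$ in $W_j$. It converges to the origin of $W_j$, which is not periodic. Lemma~\ref{lem:returns} gives the required Jordan block and $\dim V_c\ge m+1$. If $x\neq o$ lies on the stable curve of a saddle $o$, then $F(x)-F(o)$ is nonzero and its iterates under $A$ tend to zero. So $V_s\ne0$, and similarly $V_u\ne0$. The dimension is thus at least $m+3=N$. This proves (c).

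\emph{The immersion.} Let $\mc P$ be the space of real polynomials of degree at most $m$ in a variable $\tau$. On $\mc P\times\R^2\cong\R^N$, define
\[
A(Q(\tau),\xi,\eta)=(Q(\tau+1),\xi/2,2\eta).
\]
Choose smooth functions $\chi,\kappa,\gamma$ on $\R$ such that:
\begin{itemize}[leftmargin=*]
\item $\chi=1$ for $z\le\frac14$, $\chi>0$ for $z<\frac12$, and $\chi=0$ for $z\ge\frac12$;
\item $\kappa=0$ for $z\le\frac12$, and $\kappa$ is strictly increasing for $z\ge\frac12$;
\item $\gamma>0$ for $z<0$, and $\gamma=0$ for $z\ge0$.
\end{itemize}
Define $F=(Q,\xi,\eta)$ on $H$ by
\begin{align*}
Q&=\chi(z)\,\frac{p(z(\tau+w))}{z}+\kappa(z),\\
(\xi,\eta)&=(1-\chi(z))\,(2^{-w},\,2^w\sin\pi z).
\end{align*}
On $\Sigma_i$, set $F=(\kappa(z),u,v)$. On $W_j\cap\{z<\frac14\}$, set $\xi=\eta=0$ and
\[
Q=(1+j\gamma(z))\,\frac{p(r_j+z(\tau+w_j))}{z}.
\]
Since $p(r_j)=0$, the last quotient is a polynomial in $z$, $w_j$ and $\tau$. It equals $c_j(\tau+w_j)$ at $z=0$. The three definitions agree on overlaps, so $F$ is $C^\infty$. By construction, $F\circ f=AF$.

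To see that $F$ is one-to-one, we recover the state according to the degree of $Q$.
\begin{enumerate}[leftmargin=*]
\item $Q$ is constant exactly when $z\ge\frac12$. Then $Q=\kappa(z)$ determines $z$. This level set of $z$ lies in some $\Sigma_i$ or in $H$, and there $(\xi,\eta)$ determines the state.
\item $Q$ has degree $1$ exactly when $z=0$. Its slope $c_j$ determines $j$, and its root determines $w_j$.
\item Otherwise $Q$ has degree $m$ and roots $r_i/z-w$, where we put $w=w_j+r_j/z$ if $z<0$. The gaps between consecutive roots are $2^i/|z|$, $1\le i<m$. From left to right, they increase if $z>0$ and decrease if $z<0$. As $m\ge3$, the roots determine $z$, and then $w$. If $z<0$, the leading coefficient $(1+j\gamma(z))z^{m-1}$ determines $j$.
\end{enumerate}
This proves (b). \hfill\qed
\end{pf*}

\section{Examples}

\begin{exmp}
Consider the homeomorphism
\[
f(x,y)=\Big(x^{1/3},\ \frac{y+1}{1+x^2}\Big)
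\]
of $\R^2$. States with $x\ne0$ converge to one of the fixed points $(\pm1,1)$, and the line $x=0$ is translated along itself. In reverse time, every state other than these fixed points tends to infinity. So there are two limit sets, and $E=\{x=0\}$. Condition (T2) fails, but $E$ has $\sigma$-finite length. By Theorem~\ref{thm:collapse}, every immersion satisfying (T1) identifies the two fixed points.
\end{exmp}

\begin{exmp}
Under (E4), the immersion must be one-to-one for the conclusion to hold. Consider the polynomial automorphism
\[
f(x,y,z)=\big(y,\ 2y-x+y^2+(z^2-1)^2,\ z\big).
\]
Its trajectories satisfy $x_{k+1}-2x_k+x_{k-1}=x_k^2+(z^2-1)^2$. The sequence $x_k$ is convex, so in each time direction it converges or tends to $\pm\infty$. Convergence forces $z=\pm1$ and $x_k\to0$. The only limit sets are thus the two points $(0,0,\pm1)$. The polynomial linear immersion $F=z$ separates them.
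\end{exmp}

\begin{exmp}
In (E4), ``polynomial'' cannot be replaced by ``analytic''. In the proof of Theorem~\ref{thm:dimension}, omit the charts $W_j$ and restrict $H$ to $z>\frac12$. This gives an analytic planar system whose limit sets are $L$ saddles. The functions $(z,u,v)$, with $u=2^{-w}$ and $v=2^w\sin\pi z$ on $H$, form an analytic one-to-one linear immersion with matrix $\diag(1,\frac12,2)$. This is an analytic version of the example of \cite{AK}.
\end{exmp}

\begin{exmp}
Lemma~\ref{lem:returns} also applies to explicit polynomial systems. With $p$ as in \eqref{eq:p}, let
\[
f(x,z,y)=\Big(x,\ z+x,\ y+\frac{p(z+x)-p(z)}{x}\Big).
\]
The last component of $f^k$ is $y+(p(z+kx)-p(z))/x$, a polynomial of degree $m$ in $k$. Its $m+1$ coefficients, together with $x$ and $z$, form a polynomial one-to-one linear immersion of dimension $m+3$. On the other hand,
\[
f^{r_j\ell}(1/\ell,0,\ell p(0))=(1/\ell,r_j,0)\to(0,r_j,0),
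\]
and these limits are not periodic. So every continuous one-to-one linear immersion has dimension at least $m+1$. Allowing arbitrary continuous observables saves at most two dimensions.
\end{exmp}

\section{Conclusion}

For homeomorphisms of $\R^n$ with countably many limit sets, the precompactness condition of \cite{RSO} admits exceptions, and their permitted size depends on the immersion. The critical dimension is $n-1$ for continuous immersions and $n-1+\beta$ for $\beta$-H\"older linear ones. A one-to-one linear immersion of a system with several limit sets requires an open set of escaping states, though its volume may be arbitrarily small, and it cannot exist when both maps are polynomial. When such an immersion does exist, its least dimension can be arbitrarily large, even for an analytic planar system whose only limit sets are two saddles. We have not treated noninvertible maps, nor the values $N=4,5$ in Theorem~\ref{thm:dimension}.

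\end{document}
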